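\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bR}{\mathbf{R}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inn}{int}
\begin{document}

\title{Nonautonomous chain control sets and chain recurrence over a minimal base}
\author{Claude}
\date{Autonomous unpublished manuscript}
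\maketitle

\begin{abstract}
We study control-affine systems with compact convex control range and global
solutions, driven by a minimal flow on a compact metric space. Their chain
control sets are defined by chains without jumps in the driving flow. It is
shown that sufficiently small jumps of this kind can be eliminated from chains
that stay in a given compact set. Consequently, every relatively compact chain
control set is compact, also when the driving flow is not equicontinuous. For
dissipative systems, in particular on compact manifolds, the chain control sets
correspond bijectively to the chain components of the control flow in the sense
of Conley. This fails in general without minimality or without dissipativity.
Applications concern the recovery of compact chain control sets from a single
excitation and, under local controllability, the existence of control sets.
\end{abstract}

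\section{Introduction}

This paper describes, in terms of classical topological dynamics, the chain
control sets of the nonautonomous systems
\begin{equation}
\dot x(t)=f_0(\omega\cdot t,x(t))+\sum_{i=1}^m u_i(t)f_i(\omega\cdot t,x(t)),
\qquad u(t)\in U. \label{system}
\end{equation}
The setting is that of Colonius and Fabbri \cite{CF}. The excitation
$\omega\cdot t=\sigma(t,\omega)$ comes from a minimal continuous flow $\sigma$
on a compact metric space $\Omega$, and the state lies in a connected smooth
manifold $M$. The maps $f_i:\Omega\times M\to TM$ are continuous, and each
$f_i(\omega,\cdot)$ is a $C^1$-vector field. The control range $U\subset\R^m$
is compact and convex, and $\cU$ denotes the set of $u\in L^\infty(\R,\R^m)$
with values in $U$. As in \cite[Section 3]{CF}, solutions are assumed to be
unique and to exist for all times. Together with $\sigma$ and the shift on
$\cU$, they form the control flow $\Phi$ on $\cU\times\Omega\times M$.

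For autonomous systems, the chain control sets are the projections of the
chain components of the control flow; see Colonius and Kliemann
\cite[Chapter 4]{CK}, Kawan \cite{Kawan}, and, for noncompact state spaces,
Colonius, Santana, and Viscovini \cite[Theorem 2.15]{CSV}. This makes the
theory of attractors, Morse decompositions, and Lyapunov functions due to
Conley \cite{Conley} available in control.

For nonautonomous systems the excitation cannot be influenced. Hence controlled
chains are required to follow one true orbit of $\sigma$. Such chain control
sets were studied by Colonius and Wichtrey \cite{CW} for almost periodic
excitations and in \cite{CF} for minimal ones. By \cite[Theorem 25]{CF}, they
correspond to the maximal invariant sets of $\Phi$ that are chain transitive in
a modified sense, in which jumps in $\Omega$ are again forbidden. In \cite{CF}
this notion is regarded as different from the usual one. Compactness of a chain
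control set is proved there when $\sigma$ is equicontinuous and the chains can
be kept in a compact set \cite[Proposition 11]{CF}, while closedness is not
expected for sensitive $\sigma$.

Our main result, Theorem \ref{Thm_main}, shows that for dissipative systems the
modified notion can be replaced by the usual one: over every minimal base, the
lifts of the chain control sets are exactly the chain components of $\Phi$.
Without dissipativity, each relatively compact chain control set is compact and
its lift is a maximal internally chain transitive set. The reason is Theorem
\ref{Thm_removal}, which eliminates the jumps in the base from chains in a
compact set. It holds for arbitrary skew product flows over a minimal base.

The hypotheses cannot be omitted. For compact $M$ and a general base flow, the
correspondence holds if and only if all chain components of the base are
minimal (Proposition \ref{Prop_base}). An unbounded chain control set may fail
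to be closed even for a scalar linear equation with almost periodic coefficient
(Example \ref{Ex_linear}). Thus, over a minimal base, closedness is obstructed
by escape to infinity and not by sensitivity.

Two further results of \cite{CF} are strengthened as a consequence. In
\cite[Theorem 16]{CF}, a subset of a chain control set is constructed from one
fiber. Theorem \ref{Thm_single} recovers the whole of a compact chain control
set from one excitation and one control. In \cite[Theorem 30]{CF}, continuous
equilibria are shown to lie in control sets under uniform local
controllability. Theorem \ref{Thm_control} treats all compact internally chain
transitive sets, and it requires local controllability only around one point of
each minimal subset.

The paper is organized as follows. Section \ref{Sec_prelim} collects the
notions of chains. Section \ref{Sec_chains} treats general skew product flows.
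Section \ref{Sec_relation} contains the main theorem and discusses its
hypotheses. Sections \ref{Sec_single} and \ref{Sec_control} give the two
applications.

The proof of Theorem \ref{Thm_removal} combines Conley's construction of
trapping regions from chain reachable sets with an elementary form of Fort's
theorem \cite{Fort} on continuity points of semicontinuous set-valued maps.
Spreading information from continuity points by minimality is a familiar
technique for monotone skew product semiflows; cf.\ Novo, N\'u\~nez, and Obaya
\cite{NNO}. A related phenomenon was found by Bjerkl\"ov and J\"ager
\cite[Theorem B]{BJ}: a mode-locked quasiperiodically forced circle
homeomorphism has a trapping annulus for some iterate. No order structure is
used here. We also mention Chen and Duan \cite{CD}, who work with a pullback
notion of chain recurrence, and Vrabel \cite{Vrabel}, who determines the usual
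chain relation of skew products with contracting fibers.

\section{Preliminaries\label{Sec_prelim}}

This section fixes the notation and records elementary properties of chains.
Minimality of $\sigma$ is not needed yet.

The set $\cU$ is a compact metrizable space in the weak$^*$ topology
\cite[Proposition 1.14]{Kawan}. We fix compatible metrics on $\cU$ and $M$ and
use the maximum metric on products. All metrics are denoted by $d$, and
$\bB_r(\cdot)$ is the open $r$-neighborhood of a point or a set. Put
\[
X:=\Omega\times M,\qquad Z:=\cU\times\Omega\times M,
\]
with projections $\pi:Z\to X$ and $p:Z\to\Omega$. For $a=(\omega,x)\in X$, let
$\varphi(t,a,u)$ be the solution of (\ref{system}) with value $x$ at time $0$,
and let $\psi(t,a,u):=(\omega\cdot t,\varphi(t,a,u))$. With
$\theta_tu:=u(t+\cdot)$, the control flow
\[
\Phi_t(u,a):=(\theta_tu,\psi(t,a,u))
\]
is a continuous flow on $Z$ \cite[Theorem 3]{CF}. The fibers of $E\subset X$
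are $E_\omega:=\{x\mid(\omega,x)\in E\}$.

The following is a reformulation of \cite[Definitions 5 and 6]{CF}.

\begin{definition}
A controlled $(\varepsilon,T)$-chain from $a$ to $b$ consists of points
$a_0=a,\dots,a_n=b$ in $X$, $n\geq1$, controls $u_j\in\cU$, and times
$T_j\geq T$ with $d(\psi(T_j,a_j,u_j),a_{j+1})<\varepsilon$ for $j<n$, such
that $\psi(T_j,a_j,u_j)$ and $a_{j+1}$ have the same $\Omega$-component for
$j<n-1$. We write $b\in\bR^c(a)$ if such chains exist for all
$\varepsilon,T>0$.

A nonvoid set $E\subset X$ is chain controllable if $E\subset\bR^c(a)$ for all
$a\in E$. Its lift is
\[
\cL(E):=\{(u,a)\in Z\mid\psi(t,a,u)\in E\text{ for all }t\in\R\}.
\]
A chain control set is a set which is maximal among the chain controllable sets
$E$ with $\pi\cL(E)=E$.
\end{definition}

We often write $Z=\Omega\times Y$ with $Y=\cU\times M$. The rest of this
section and Section \ref{Sec_chains} apply to every continuous skew product
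flow $\Phi$ over $\sigma$ on $Z=\Omega\times Y$, where $Y$ is a separable
locally compact metric space. We put $\Phi_Iz:=\{\Phi_tz\mid t\in I\}$.

\begin{definition}
An $(\varepsilon,T)$-chain from $z$ to $w$ consists of points
$z_0=z,\dots,z_n=w$ in $Z$, $n\geq1$, and times $T_j\geq T$ with
$d(\Phi_{T_j}z_j,z_{j+1})<\varepsilon$ for $j<n$. It lies in $N\subset Z$ if
all its segments $\Phi_{[0,T_j]}z_j$, $j<n$, are contained in $N$. It is a
fiber chain if
\[
p(z_{j+1})=p(z_j)\cdot T_j\quad\text{for }j<n-1,
\]
and a strict fiber chain if this also holds for $j=n-1$.

We write $w\in\bC(z)$, respectively $w\in\bF(z)$, if for all $\varepsilon,T>0$
there is an $(\varepsilon,T)$-chain, respectively a fiber
$(\varepsilon,T)$-chain, from $z$ to $w$. A chain component is a maximal
nonvoid set $\cE$ with $\cE\subset\bC(z)$ for all $z\in\cE$. Fiber components
are defined in the same way using $\bF$.
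\end{definition}

The fiber chains are the chains used for the control flow in
\cite[Section 4]{CF}, and the fiber components are the maximal chain transitive
sets in the sense of that paper. Clearly $\bF(z)\subset\bC(z)$, and the
relation given by $\bC$ is transitive.

A set $\cK$ is \emph{internally chain transitive} if it is nonvoid, compact,
and invariant, and any two of its points are joined by
$(\varepsilon,T)$-chains in $\cK$ for all $\varepsilon,T>0$. We use two
classical facts (cf.\ \cite{Conley} and \cite[Appendix B]{CK}): this property
is preserved under time reversal, and the chain components of a flow on a
compact metric space have it.

By inserting trivial jumps, the times of an $(\varepsilon,T)$-chain can be
taken in $[T,2T]$. Furthermore, for compact $K\subset Z$ and $\varepsilon,T>0$
there is $\eta>0$ such that
\begin{equation}
z\in K,\ z'\in Z,\ d(z,z')<\eta,\ |t|\leq T\quad\text{imply}\quad
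d(\Phi_tz,\Phi_tz')<\varepsilon. \label{UC}
\end{equation}
Let $P(\varepsilon,T,N)$ be the set of pairs $(z,w)$ for which there is a fiber
$(\varepsilon,T)$-chain in $N$ from $z$ to $w$. The first two parts of the next
lemma use the argument of \cite[Lemma 8]{CF}. The third removes the compactness
assumption from \cite[Proposition 23]{CF}.

\begin{lemma}
\label{Lem_basic}
(i) If $N$ is open, then $P(\varepsilon,T,N)$ is open in $Z\times Z$.

(ii) The set $\bF(z)$ is closed, and $w\in\bF(z)$ implies
$\bF(w)\subset\bF(z)$.

(iii) Fiber components and chain components are invariant.
\end{lemma}

\begin{proof}
(i) The points of a fiber chain have the form $z_j=(\omega\cdot t_j,y_j)$ for
$j<n$, where $t_j=T_0+\dots+T_{j-1}$. For $z'=(\omega',y')$ near $z_0$, we
\emph{move the chain to} $z'$ by replacing $z_0$ by $z'$ and $z_j$ by
$(\omega'\cdot t_j,y_j)$ for $0<j<n$. The finitely many compact segments remain
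in $N$. The finitely many strict inequalities persist, also when $z_n$ is
changed slightly.

(ii) Closedness follows by changing the last point of a chain. Let
$w\in\bF(z)$, $w'\in\bF(w)$, and $\varepsilon,T>0$. By (i), there is
$\delta\in(0,\varepsilon)$ with
$\bB_\delta(w)\times\{w'\}\subset P(\varepsilon,T,Z)$. Take a fiber
$(\delta,T)$-chain from $z$ to $w$, omit its last jump, and continue with a
fiber $(\varepsilon,T)$-chain to $w'$.

(iii) Let $w\in\bF(z)$ and $s,t\in\R$. In a fiber
$(\delta,T+|s|+|t|)$-chain from $z$ to $w$, shift the beginning of the first
segment by the time $s$ and the end of the last segment by the time $t$. For
small $\delta$, continuity of $\Phi_t$ at $w$ shows that this gives a fiber
$(\varepsilon,T)$-chain from $\Phi_sz$ to $\Phi_tw$. Thus
$\Phi_tw\in\bF(\Phi_sz)$, and the same holds for $\bC$. Invariance follows by
taking $w=z$ and $s=0$ or $t=0$.
\end{proof}

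\section{Chains over a minimal base\label{Sec_chains}}

From now on $\sigma$ is minimal, except in Proposition \ref{Prop_base}. The
following theorem is the central step of the paper.

\begin{theorem}
\label{Thm_removal}
Let $K\subset Z$ be compact, let $N\supset K$ be open, and let
$\varepsilon,T>0$.

(i) Suppose that $z^k\to z$ and $w^k\to w$, and that there are
$(\delta_k,S_k)$-chains in $K$ from $z^k$ to $w^k$ with $\delta_k\to0$ and
$S_k\to\infty$. Then there is a fiber $(\varepsilon,T)$-chain in $N$ from $z$
to $w$.

(ii) There are $\delta,S>0$ such that, for all $z,w\in Z$, the existence of a
$(\delta,S)$-chain in $K$ from $z$ to $w$ implies the existence of a fiber
$(\varepsilon,T)$-chain in $N$ from $z$ to $w$.
\end{theorem}

\begin{proof}
(i) Let $R$ be the set of final points of the strict fiber
$(\varepsilon/2,T)$-chains in $N$ starting at $z$, and let $A:=\cl R$. It
suffices to prove $w\in A$. Since $\Phi_{[0,S_k]}z^k\subset K$, the forward
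orbit of $z$ lies in $K$. In particular, $\Phi_Tz\in R$.

Step 1. Let $t\geq T$ and $\Phi_{[0,t]}q\subset N$. Then
\begin{equation}
q\in A\text{ implies }\Phi_tq\in A,\quad\text{and}\quad
q\in\inn A\text{ implies }\Phi_tq\in\inn A. \label{forward}
\end{equation}
Indeed, the set $N_t:=\{q'\mid\Phi_{[0,t]}q'\subset N\}$ is open, and appending
a segment to a chain shows $\Phi_t(R\cap N_t)\subset R$. By continuity
$\Phi_t(A\cap N_t)\subset A$. The second implication follows since $\Phi_t$ is
a homeomorphism. Here and below, interiors are taken in $Z$.

Step 2. We construct a nonvoid open set $G\subset\Omega$ such that
\begin{equation}
q\in A,\ p(q)\in G,\ \Phi_{[0,T]}q\subset K\quad\text{imply}\quad
\Phi_Tq\in\inn A. \label{good}
\end{equation}
By (\ref{UC}), there is $\eta>0$ such that $\Phi_{[0,T]}q\subset K$ and
$d(q,q')<\eta$ imply
\begin{equation}
\Phi_{[0,T]}q'\subset N\quad\text{and}\quad
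d(\Phi_Tq,\Phi_Tq')<\varepsilon/4. \label{eta}
\end{equation}
Cover the projection of $K$ to $Y$ by open sets $O_1,\dots,O_l$ of diameter
less than $\eta$, and define
\[
B_i:=\cl\,p\bigl(R\cap(\Omega\times O_i)\bigr),\qquad
G:=\Omega\setminus\bigcup_{i=1}^l\partial B_i.
\]
The boundary of a closed set is closed and nowhere dense. Hence $G$ is open and
dense in $\Omega$.

Let $q=(\omega,y)$ satisfy the assumptions in (\ref{good}), write
$\Phi_Tq=(\omega\cdot T,\bar y)$, and choose $i$ with $y\in O_i$. Since
$q\in\cl R$ and $O_i$ is open, we have $\omega\in B_i$. Since
$\omega\notin\partial B_i$, there is an open neighborhood $V$ of $\omega$ with
$V\subset B_i\cap\bB_\eta(\omega)$. By the definition of $B_i$, for each
$\omega'$ in a dense subset of $V$ there is $y'\in O_i$ with
$q':=(\omega',y')\in R$. Then $d(q,q')<\eta$. By (\ref{eta}), we may append the
segment $\Phi_{[0,T]}q'$ to a chain ending in $q'$ and then jump within the
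fiber. This yields
\[
\{\omega'\cdot T\}\times\bB_{\varepsilon/4}(\bar y)\subset R.
\]
The ball is independent of $\omega'$. Taking closures, we find that $A$
contains $(V\cdot T)\times\bB_{\varepsilon/4}(\bar y)$, which is an open
neighborhood of $\Phi_Tq$. This proves (\ref{good}).

Step 3. By minimality, the open sets $G\cdot(-s)$, $s\geq T$, cover $\Omega$.
By compactness there is $L>0$ such that for every $\omega$ some $s\in[T,T+L]$
satisfies $\omega\cdot s\in G$. Put $S:=3T+L$ and
\[
C:=\{\Phi_tq\mid q\in A,\ t\in[S,2S],\ \Phi_{[0,t]}q\subset K\}.
\]
This set is compact, since the admitted pairs $(t,q)$ form a closed subset of
$[S,2S]\times K$. For such a pair, choose $s\in[T,T+L]$ with
$p(q)\cdot s\in G$. Then $\Phi_sq\in A$ by (\ref{forward}), and
$\Phi_{s+T}q\in\inn A$ by (\ref{good}). As $t-s-T\geq T$, another application
of (\ref{forward}) gives $\Phi_tq\in\inn A$. Thus $C\subset\inn A$, and there
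is $\delta>0$ with $\bB_\delta(C)\subset A$.

It follows that every $(\delta,S)$-chain in $K$ which starts in $A$ also ends
in $A$, whatever its jumps in $\Omega$ are. In fact, we may take its times in
$[S,2S]$, and then $z_j\in A$ implies $\Phi_{T_j}z_j\in C$ and $z_{j+1}\in A$.

Step 4. Since $\Phi_Tz\in A$, we have $\Phi_{T+S}z\in C\subset\inn A$. For
large $k$, therefore, $\Phi_{T+S}z^k\in A$, $\delta_k<\delta$, and
$S_k\geq T+2S$. Delete the initial piece of duration $T+S$ from the $k$-th
chain. What remains is a $(\delta,S)$-chain in $K$ starting in $A$. By Step 3,
$w^k\in A$, and hence $w\in A$.

(ii) Otherwise there are $(1/k,k)$-chains in $K$ from $z^k$ to $w^k$ with
$(z^k,w^k)\notin P(\varepsilon,T,N)$. Since $z^k\in K$ and $d(w^k,K)<1/k$, a
subsequence of these pairs converges. By (i) the limit lies in
$P(\varepsilon,T,N)$, which contradicts Lemma \ref{Lem_basic}(i).
\end{proof}

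\begin{remark}
The theorem does not assert that the new chain shadows the given one or has
comparable duration. Moreover, $N$ cannot be replaced by $K$. To see this, take
the product of a nonperiodic minimal flow with a flow on the circle having
exactly one equilibrium $e$. Let $K$ be the union of $\Omega\times\{e\}$ and
the orbit of a point $z\notin\Omega\times\{e\}$. Then $K$ is internally chain
transitive. For large $t$, the fiber of $K$ over $p(z)\cdot t$ is close to $e$.
Hence, for small $\varepsilon$ and large $T$, no fiber $(\varepsilon,T)$-chain
in $K$ leads from $z$ to $z$.
\end{remark}

Next we examine how far a fiber component can be from being closed.

\begin{proposition}
\label{Prop_closure}
There is a residual set $\Omega_0\subset\Omega$ with the following property.
Let $\cE$ be a fiber component and $z\in\cl\cE$. If $p(z)\in\Omega_0$, or if
the forward orbit of $z$ is relatively compact, then $z\in\cE$.
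\end{proposition}

\begin{proof}
Let $W\subset Z$ be countable and dense. By Lemma \ref{Lem_basic}(i), the sets
\[
H(w',k):=\{q\mid(q,w')\notin P(1/k,k,Z)\},\qquad w'\in W,\ k\in\mathbb N,
\]
are closed. Let $H$ run through these sets and $O$ through a countable base of
relatively compact open subsets of $Y$. Define $\Omega_0$ by removing from
$\Omega$ the boundaries of all compact sets $p(H\cap(\Omega\times\cl O))$. Then
$\Omega_0$ is residual. By construction, if $z\in H$, $p(z)\in\Omega_0$, and
$\omega^i\to p(z)$, then for large $i$ there are $h^i\in H$ with
$p(h^i)=\omega^i$ and $h^i\to z$.

Suppose that $z^i\in\cE$, $z^i\to z$, and $p(z)\in\Omega_0$, and let
$w\in\cE$. Since $\bF(w)$ is closed, $z\in\bF(w)$. Fix $k$ and choose
$w'\in W$ with $d(w,w')<1/(2k)$. Assume that $z\in H(w',k)$, and take
$h^i\in H(w',k)$ as above for $\omega^i=p(z^i)$. For large $i$, the points
$\Phi_kh^i$ and $\Phi_kz^i\in\cE$ lie in the same fiber and have distance less
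than $1/k$. Continuing with a fiber $(1/(2k),k)$-chain from $\Phi_kz^i$ to $w$,
we obtain $(h^i,w')\in P(1/k,k,Z)$, a contradiction. Thus $z\notin H(w',k)$,
and so $(z,w)\in P(2/k,k,Z)$. As $k$ is arbitrary, $w\in\bF(z)$ and $z\in\cE$.

Now let $z\in\cl\cE$ have a relatively compact forward orbit. Its limit set is
a nonvoid compact invariant subset of $\cl\cE$, which projects onto $\Omega$ by
minimality. By the first part, it contains a point $w\in\cE$. Then
$w\in\bF(z)$ and $z\in\bF(w)$, and hence $z\in\cE$.
\end{proof}

In the next result, nothing is assumed about the location of the chains.

\begin{proposition}
\label{Prop_confined}
Let $\cE$ be a relatively compact fiber component or a compact chain component.
Then $\cE$ is compact and internally chain transitive, and it is a fiber
component.
\end{proposition}

\begin{proof}
By Proposition \ref{Prop_closure} and Lemma \ref{Lem_basic}(iii), the set $\cE$
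is compact and invariant. Let $z,w\in\cE$ and let $\zeta^k$ be
$(1/k,k)$-chains from $z$ to $w$, chosen as fiber chains in the first case. Let
$N$ be a relatively compact open neighborhood of $\cE$. We claim that $\zeta^k$
lies in $N$ for all large $k$.

If not, pass to a subsequence and let $q^k$ be the last point outside $N$ on
the segments of $\zeta^k$. Then $d(q^k,\cl N)\leq1/k$, so we may assume
$q^k\to q\notin N$. The point $q^k$ divides its segment into two parts of
durations $s_k$ and $r_k$, in this order. After passing to a further
subsequence, one of the following cases occurs.
\begin{itemize}
\item Both $s_k$ and $r_k$ tend to infinity. Put $\hat q^k:=q^k$.
\item The sequence $s_k$ converges. Let $\hat q^k:=\Phi_{-s_k}q^k$ be the
initial point of the segment.
\item The sequence $r_k$ converges. Let $\hat q^k$ be the point reached by the
jump at the end of the segment.
\end{itemize}
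In each case $\hat q^k$ converges to a point $\hat q$ on the orbit of $q$, and
$\hat q\notin\cE$ by invariance. In particular, $\hat q^k\neq z,w$ for large
$k$. Thus $\hat q^k$ cuts $\zeta^k$ into two chains whose jumps tend to zero
and whose times tend to infinity. The first pieces show that $\hat q\in\bF(z)$
in the case of a fiber component, and $\hat q\in\bC(z)$ in the case of a chain
component. For some $c\geq0$, the second pieces lie in the compact set
\[
\cl N\cup\Phi_{[-c,0]}\bigl(\{q\}\cup\{q^k\}_k\bigr).
\]
By Theorem \ref{Thm_removal}(i), $w\in\bF(\hat q)\subset\bC(\hat q)$. Hence
$\hat q\in\cE$. This contradiction proves the claim.

Given $\varepsilon,T>0$, take $N$ small and $k$ large, subdivide $\zeta^k$ so
that its times lie in $[T,2T]$, and replace each of its points by a nearest
point of $\cE$. By (\ref{UC}) this gives an $(\varepsilon,T)$-chain in $\cE$
from $z$ to $w$. So $\cE$ is internally chain transitive. By Theorem
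\ref{Thm_removal}, it is contained in a fiber component. Since every fiber
component is contained in a chain component, the last assertion follows.
\end{proof}

The fibers of an internally chain transitive set may depend discontinuously on
$\omega$. Nevertheless, nearby points can be connected with the set without any
error in $\Omega$.

\begin{lemma}
\label{Lem_enter}
Let $\cK$ be internally chain transitive, let $N\supset\cK$ be open, and let
$\varepsilon,T>0$. There is an open set $N'\supset\cK$ such that, for every
$z\in N'$, there are strict fiber $(\varepsilon,T)$-chains in $N$ from $z$ to
some point of $\cK$ and from some point of $\cK$ to $z$.
\end{lemma}

\begin{proof}
Write $\cK$ as a finite union of compact sets $\cK_i$ of diameter less than
$\varepsilon/2$. By minimality $p(\cK)=\Omega$. Hence one of the closed sets
$p(\cK_i)$ contains a ball $\bB_\delta(p(w))$ with $w\in\cK_i$ and
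$\delta<\varepsilon/2$. The set $N^+:=\{z\mid(z,w)\in P(\delta,T,N)\}$ is open
by Lemma \ref{Lem_basic}(i) and contains $\cK$ by Theorem \ref{Thm_removal}.
For $z\in N^+$, the last segment of the corresponding chain ends in a point
$q\in\bB_\delta(w)$. The fiber of $q$ contains a point of $\cK_i$, and its
distance to $q$ is less than $\varepsilon$. We direct the last jump to this
point.

The same argument for the reversed flow gives an open set $N^-\supset\cK$. If
$z=z_0,\dots,z_n\in\cK$ with times $T_j$ is the resulting chain for the
reversed flow, then
\[
\Phi_{-T}z_n,\ \Phi_{-T_{n-1}}z_{n-1},\ \dots,\ \Phi_{-T_0}z_0,\ z
\]
with times $T,T_{n-1},\dots,T_0$ is a strict fiber $(\varepsilon,T)$-chain for
$\Phi$ in $N$, and it starts in $\cK$. Put $N':=N^+\cap N^-$.
\end{proof}

\section{Relation to chain components\label{Sec_relation}}

We return to system (\ref{system}). The following proposition removes the
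compactness assumption from \cite[Proposition 15]{CF} and the invariance
requirement from \cite[Theorem 25]{CF}. Its proof follows the constructions
given there, cf.\ also \cite{CK,CSV}, and does not use minimality.

\begin{proposition}
\label{Prop_lift}
(i) Every chain controllable set is contained in a unique chain control set.

(ii) The map $E\mapsto\cL(E)$ is a bijection from the chain control sets onto
the fiber components of $\Phi$, with inverse $\cE\mapsto\pi\cE$.
\end{proposition}

\begin{proof}
(i) The relation $b\in\bR^c(a)$ is transitive, by \cite[Lemma 8]{CF} or by the
proof of Lemma \ref{Lem_basic}. Hence every chain controllable set lies in a
unique maximal one, say $E$. It remains to show $E\subset\pi\cL(E)$.

Let $a\in E$ and let $\zeta^k$ be controlled $(1/k,k)$-chains from $a$ to $a$.
Denote by $u^k$ the first control of $\zeta^k$, by $v^k$ its shifted last
control $\theta_{T_{n-1}}u_{n-1}$, and by $a^k$ the end of its last segment.
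Then $a^k\to a$, and we may assume $u^k\to u^+$ and $v^k\to u^-$. Let $u$ equal
$u^-$ on $(-\infty,0)$ and $u^+$ on $[0,\infty)$, and put
$a(t):=\psi(t,a,u)$.

Fix $t>0$. Prolonging the last segments with the control $u$ gives
$a(t)\in\bR^c(a)$. Prolonging the first segments backwards gives
$a\in\bR^c(a(-t))$. If the last segments are shortened by $t$, they end in
$\psi(-t,a^k,v^k)\to a(-t)$, and so $a(-t)\in\bR^c(a)$. Finally, given
$\varepsilon,T>0$, run from $a(t)$ to $a(t+T)$, jump within the fiber to
$\psi(t+T,a,u^k)$, and follow the rest of $\zeta^k$. For large $k$ this is a
controlled $(\varepsilon,T)$-chain, and so $a\in\bR^c(a(t))$. Thus
$a(\pm t)\in E$ and $(u,a)\in\cL(E)$.

(ii) Let $E$ be a chain control set, $(u,a),(v,b)\in\cL(E)$, and
$\varepsilon,T>0$. Choose $S\geq T$ such that any two controls which agree on
$[-S,S]$ have distance less than $\varepsilon$. Take a controlled
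$(\delta,S)$-chain from $\psi(2S,a,u)\in E$ to $\psi(-S,b,v)\in E$. Put the
segment $\psi([0,2S],a,u)$ in front of it, and prolong its last segment by the
time $S$ using the control $\theta_{-S}v$. For small $\delta$, this yields a
controlled $(\varepsilon,S)$-chain from $a$ to $b$, of total duration $\ell$,
say. Its controls can be concatenated to one control $\tilde u\in\cU$ with
\[
\tilde u=u\text{ on }(-\infty,2S],\qquad
\theta_\ell\tilde u=v\text{ on }[-S,\infty).
\]
At time $t$, attach to this chain the $\cU$-component $\theta_tu$ if $t<S$, and
$\theta_t\tilde u$ if $t\geq S$. The only jumps in $\cU$ lead from $\theta_Su$
to $\theta_S\tilde u$ and from $\theta_\ell\tilde u$ to $v$, and both are
smaller than $\varepsilon$. We have obtained a fiber $(\varepsilon,T)$-chain
from $(u,a)$ to $(v,b)$.

Hence $\cL(E)$ lies in a fiber component $\cE$. The set $\pi\cE$ is chain
controllable and contains $E$, so it equals $E$ by (i). Invariance of $\cE$
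gives $\cE\subset\cL(E)$, and so $\cE=\cL(E)$. Conversely, the projection of
any fiber component $\cE$ lies in a chain control set $E$. Then
$\cE\subset\cL(E)$ by invariance, and equality holds by maximality.
\end{proof}

We call system (\ref{system}) \emph{dissipative} if there is a compact set
$Q\subset M$ such that, for every compact $Q'\subset M$, there is $T'>0$ with
$\varphi(t,a,u)\in Q$ for all $t\geq T'$, $a\in\Omega\times Q'$, and $u\in\cU$.
Every system on a compact manifold is dissipative. The following is our main
result.

\begin{theorem}
\label{Thm_main}
Consider system (\ref{system}) with a minimal driving flow $\sigma$.

(i) Every internally chain transitive set of $\Phi$ is contained in the lift of
a unique chain control set. Every compact chain component of $\Phi$ is the lift
of a chain control set.

(ii) Let $E$ be a relatively compact chain control set. Then $E$ is compact,
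all fibers $E_\omega$ are nonvoid, and $\cL(E)$ is a maximal internally chain
transitive set of $\Phi$. For all $\varepsilon,T>0$, any two points of $E$ are
joined by a controlled $(\varepsilon,T)$-chain within any given neighborhood of
$E$.

(iii) If the system is dissipative, then $\bF(z)=\bC(z)$ for all $z\in Z$. All
chain control sets are compact, and $E\mapsto\cL(E)$ is a bijection from the
chain control sets onto the chain components of $\Phi$, with inverse
$\cE\mapsto\pi\cE$.

(iv) There is a residual set $\Omega_0\subset\Omega$ such that
$E_\omega=(\cl E)_\omega$ for all $\omega\in\Omega_0$ and all chain control
sets $E$, relatively compact or not.
\end{theorem}

\begin{proof}
By Proposition \ref{Prop_lift}, the lifts of the chain control sets are the
fiber components.

(i) This follows from Theorem \ref{Thm_removal} and Proposition
\ref{Prop_confined}.

(ii) The fiber component $\cL(E)\subset\cU\times E$ is relatively compact. By
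Proposition \ref{Prop_confined} it is compact and internally chain transitive,
and by (i) it is maximal with this property. Hence $E=\pi\cL(E)$ is compact.
The nonvoid compact invariant set $p(\cL(E))$ equals $\Omega$. For an open set
$O\supset E$, apply Theorem \ref{Thm_removal} with $K=\cL(E)$ and
$N=\cU\times O$, and project the resulting chains to $X$.

(iii) Fix $z\in Z$. Choose $\varepsilon_0>0$ and a compact set $Q'\subset M$
containing $\bB_{\varepsilon_0}(Q)$ and the $M$-component of $z$, and let $T'$
be the corresponding time. Consider an $(\varepsilon,T)$-chain starting at $z$
with $\varepsilon\leq\varepsilon_0$ and $T\geq T'$. By induction, all its
points lie in $\cU\times\Omega\times Q'$ and all its segments end in
$\cU\times\Omega\times Q$. Hence the chain lies in the compact set
$K:=\Phi_{[0,T']}(\cU\times\Omega\times Q')$, and
$\bC(z)\subset\cU\times\Omega\times Q$. Theorem \ref{Thm_removal} gives
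$\bC(z)=\bF(z)$. Thus the chain components are the fiber components, and they
are relatively compact. Compactness follows from (ii).

(iv) Since $\cU$ is compact, for every $a\in\cl E$ there is $u$ with
$(u,a)\in\cl\cL(E)$. Now apply Proposition \ref{Prop_closure}.
\end{proof}

\begin{remark}
For compact $M$, Conley's theory \cite{Conley} now applies without
modification. For instance, there is a continuous real function on $Z$ which is
constant on the lift of each chain control set, takes different values on
different lifts, and decreases strictly along all other orbits of $\Phi$.
\end{remark}

The next proposition determines exactly which driving flows admit such a
result.

\begin{proposition}
\label{Prop_base}
Consider a system of the form (\ref{system}), where $M$ is compact and $\sigma$
is an arbitrary continuous flow on a compact metric space. The lifts of the
chain control sets coincide with the chain components of $\Phi$ if and only if
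every chain component of $\sigma$ is a minimal set.
\end{proposition}

\begin{proof}
By Proposition \ref{Prop_lift}, we have to compare fiber components and chain
components. Suppose that the chain components of $\sigma$ are minimal. A chain
component of $\Phi$ is internally chain transitive and projects into a chain
component $B$ of $\sigma$. By Theorem \ref{Thm_removal} for the restriction of
$\Phi$ to $p^{-1}(B)$, it is contained in a fiber component. Hence the two
kinds of components coincide.

Conversely, suppose that they coincide, and let $B$ be a chain component of
$\sigma$. For $z\in p^{-1}(B)$, let $\bC_B(z)$ be the compact set $\bC(z)$
formed for the restricted flow on $p^{-1}(B)$. Chains in $B$ can be lifted by
leaving the $Y$-component unchanged at the jumps. Since $B$ is internally chain
transitive and $Y$ is compact, it follows that $p(\bC_B(z))=B$. By Zorn's
lemma, there is a minimal element $C$ among the nonvoid compact subsets of
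$p^{-1}(B)$ which contain $\bC_B(z)$ for each of their points $z$. By
transitivity, each $\bC_B(z)$ is such a set, and so $\bC_B(z)=C$ for all
$z\in C$. Thus $p(C)=B$, and $C$ lies in a chain component, hence in a fiber
component. The fiber chains between points of $C$ show that every forward orbit
in $B$ is dense in $B$.
\end{proof}

The following example shows that the compactness assumptions in Theorem
\ref{Thm_main}(ii) and (iii) are needed, even for equicontinuous $\sigma$. It
uses an almost periodic function with mean value zero and unbounded primitive,
a classical source of counterexamples; cf.\ Conley and Miller \cite{CM}.

\begin{example}
\label{Ex_linear}
Let $\Omega$ be the hull of the almost periodic function
\[
g(t):=\sum_{k=1}^\infty3^{-k/2}\sin(3^{-k}t).
\]
The shift on $\Omega$ is minimal and equicontinuous. On $M=\R$ with the
Euclidean metric, consider
\[
\dot x(t)=\omega(t)x(t)+u(t),\qquad u(t)\in[-1,1].
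\]
With $I_\omega(t):=\int_0^t\omega(s)\,ds$, the solutions satisfy
\begin{equation}
e^{-I_\omega(t)}x(t)=x(0)+\int_0^te^{-I_\omega(s)}u(s)\,ds. \label{voc}
\end{equation}
We have $I_g(t)=\sum_k3^{k/2}(1-\cos(3^{-k}t))\geq0$ for all $t\in\R$. For
$t\geq3$, the term with $3^{-k}t\in[1,3)$ shows that
\begin{equation}
I_g(t)\geq(1-\cos1)\sqrt{t/3}. \label{growth}
\end{equation}

Since $g(\cdot+3^n\pi)\to-g$ uniformly, $-g\in\Omega$. Let $\Omega_1$ be the
orbit of $-g$. For $\omega\in\Omega_1$, the function $I_\omega$ is bounded
above on $\R$. By (\ref{voc}), every point of $\Omega_1\times\R$ can be steered
to $\Omega\times\{0\}$ and can be reached from this set. In between, one can
wait at $x=0$ until the excitation is as close as desired to any given point.
Hence $\Omega_1\times\R$ is chain controllable, and it lies in a chain control
set $E$ which is dense in $X$. The fiber component $\cL(E)$ contains the dense
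set $\cU\times\Omega_1\times\R$. An ordinary chain may jump into this set after
its first segment, and therefore all of $Z$ is one chain component.

On the other hand, (\ref{growth}) implies
\[
c:=\int_0^\infty e^{-I_g(s)}\,ds+\sum_{j=1}^\infty\sup_{t\geq j}e^{-I_g(t)}
<\infty.
\]
Consider a controlled $(\varepsilon,T)$-chain starting at $(g,c+1)$ with
$\varepsilon\leq1\leq T$. Its $j$-th jump occurs at a time $t\geq j$. By
(\ref{voc}), its state at time $t$ is at least $e^{I_g(t)}$. Letting
$T\to\infty$, we find $\bR^c(g,c+1)=\emptyset$. Thus $E\neq X$. So $E$ is not
closed, and $\cL(E)$ is not a chain component.
\end{example}

\section{A single excitation\label{Sec_single}}

In this section an arbitrary excitation $\omega_0\in\Omega$ is fixed. We show
that jumps in $M$ alone generate all internally chain transitive sets of
$\Phi$. When jumps in all components are allowed, descriptions of chain
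transitive sets as limit sets go back to Bowen \cite{Bowen} and Bena\"{\i}m and
Hirsch \cite{BH}.

\begin{definition}
An asymptotic trajectory over $\omega_0$ consists of a control $u\in\cU$ and a
map $\xi:[0,\infty)\to M$ with relatively compact range, for which there are
times $0=t_0<t_1<\cdots$ such that

(i) on each interval $[t_j,t_{j+1})$, the map $\xi$ solves (\ref{system}) with
excitation $\omega_0$ and control $u$;

(ii) $t_{j+1}-t_j\to\infty$ and $d(\xi(t_j-),\xi(t_j))\to0$ for $j\to\infty$.

Its limit set is the set of cluster points for $t\to\infty$ of
$\gamma(t):=(\theta_tu,\omega_0\cdot t,\xi(t))$.
\end{definition}

\begin{theorem}
\label{Thm_single}
Let $\sigma$ be minimal and $\omega_0\in\Omega$.

(i) The limit sets of the asymptotic trajectories over $\omega_0$ are exactly
the internally chain transitive sets $\cK$ of $\Phi$. Given $\cK$, the initial
state $\xi(0)$ can be prescribed in the nonvoid set $(\pi\cK)_{\omega_0}$.

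(ii) For every relatively compact chain control set $E$ and every
$x_0\in E_{\omega_0}$, there is an asymptotic trajectory over $\omega_0$ with
$\xi(0)=x_0$ and
\[
E=\bigcap_{s\geq0}\cl\{(\omega_0\cdot t,\xi(t))\mid t\geq s\}.
\]

(iii) If the system is dissipative, then $E\mapsto E_{\omega_0}$ is a bijection
from the chain control sets onto the maximal sets $F\subset M$ for which
$\{\omega_0\}\times F$ is chain controllable.
\end{theorem}

\begin{proof}
Assertion (ii) follows from (i) with $\cK=\cL(E)$. For (iii), note that the
sets $E_{\omega_0}$ are nonvoid by Theorem \ref{Thm_main} and pairwise
disjoint, and that each admitted $F$ lies in one of them by Proposition
\ref{Prop_lift}(i). It remains to prove (i).

Step 1. Let $\cK$ be the limit set of an asymptotic trajectory. We argue as in
\cite{BH}. By (\ref{UC}), for every $T>0$,
\[
\sup_{|h|\leq2T}d(\gamma(t+h),\Phi_h\gamma(t))\to0\quad\text{for }t\to\infty.
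\]
Hence the nonvoid compact set $\cK$ is invariant. Also
$d(\gamma(t),\cK)\to0$. For $z,w\in\cK$, choose large times $s$ and
$s'\geq s+T$ with $\gamma(s)$ close to $z$ and $\gamma(s')$ close to $w$.
Sample $\gamma$ on $[s,s']$ with steps in $[T,2T]$, and replace the samples by
nearby points of $\cK$, the first by $z$ and the last by $w$. This gives
$(\varepsilon,T)$-chains in $\cK$ for every $\varepsilon>0$.

Step 2. Conversely, let $\cK$ be internally chain transitive. Then
$p(\cK)=\Omega$, and we fix any $z^0\in\cK$ with $p(z^0)=\omega_0$. Choose a
sequence $(w^k)$ in $\cK$ having every point of $\cK$ as a cluster point, and
decreasing relatively compact open sets $N_k$ with
$\cK\subset N_k\subset\bB_{1/k}(\cK)$.

Suppose that $z^{k-1}\in\cK$ has been constructed. Let $N_k'$ be given by Lemma
\ref{Lem_enter} for $N_k$ and $(\varepsilon,T)=(1/k,k)$, and take $\delta<1/k$
with $\bB_\delta(w^k)\subset N_k'$. By Theorem \ref{Thm_removal}, there is a
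fiber $(\delta,k)$-chain in $N_k$ from $z^{k-1}$ to $w^k$. Omit its last jump
and continue with a strict fiber $(1/k,k)$-chain in $N_k$ to a point
$z^k\in\cK$.

The concatenation of all these chains has no jumps in $\Omega$. It defines a
curve
\[
\tilde\gamma(t)=(\theta_{t-t_j}u_j,\omega_0\cdot t,\xi(t)),\qquad
t\in[t_j,t_{j+1}),
\]
in $N_1$, whose jumps tend to zero and for which $t_{j+1}-t_j\to\infty$. Its
set of cluster points for $t\to\infty$ is $\cK$.

Step 3. We remove the jumps in $\cU$. Put $u(t):=u_j(t-t_j)$ on
$[t_j,t_{j+1})$ and $u:=u_0$ on $(-\infty,0)$. Then $(u,\xi)$ is an asymptotic
trajectory over $\omega_0$. Its limit set is $\cK$, provided that
\[
\Delta_t:=\theta_tu-\theta_{t-t_j}u_j,\qquad t\in[t_j,t_{j+1}),
\]
tends to zero in the weak$^*$ topology for $t\to\infty$. Since the jumps of
$\tilde\gamma$ tend to zero and $\cU$ is compact, the differences
$h_j:=u_j-\theta_{t_j-t_{j-1}}u_{j-1}$ form a bounded weak$^*$ null sequence.
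It suffices to test $\Delta_t$ against functions $y\in L^1(\R,\R^m)$ with
compact support. For large $t\in[t_j,t_{j+1})$, only the two neighboring
intervals contribute, and
\[
\int_\R\langle\Delta_t,y\rangle
=\int_0^\infty\langle h_{j+1}(s),y(s+t_{j+1}-t)\rangle\,ds
-\int_{-\infty}^0\langle h_j(s),y(s+t_j-t)\rangle\,ds.
\]
The functions $1_{[0,\infty)}y(\cdot+c)$ and $1_{(-\infty,0]}y(\cdot-c)$,
$c\geq0$, depend continuously on $c$ in $L^1$ and vanish for large $c$. So they
form a compact subset of $L^1$, on which $h_j$ tends to zero uniformly. Hence
both integrals tend to zero.
\end{proof}

\section{Control sets\label{Sec_control}}

Local controllability can replace a jump in $M$, but never a jump in $\Omega$.
Theorem \ref{Thm_removal} therefore allows us to pass from ordinary chain
transitivity to controllability.

Following \cite[Definition 26]{CF}, a \emph{control set} is a nonvoid set
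$D\subset X$ which is maximal with the following two properties: every $a\in D$
admits a controlled forward trajectory in $D$, and
\[
D\subset\cl\{\psi(t,a,u)\mid t\geq0,\ u\in\cU\}\quad\text{for all }a\in D.
\]
Approximate reachability is transitive. Hence every nonvoid set with these two
properties lies in a control set, and different control sets are disjoint.

\begin{definition}
For $T>0$ let
\[
\Gamma_T:=\{(a,\varphi(T,a,u))\mid a\in X,\ u\in\cU\}\subset X\times M.
\]
A point $(u,a)\in Z$ is regular if $(a,\varphi(T,a,u))\in\inn\Gamma_T$ for some
$T>0$.
\end{definition}

Thus all states near $\varphi(T,a,u)$ are to be reachable at time $T$ from all
points near $a$. This is a robust variant of the inner pairs of \cite{CK}.

\begin{theorem}
\label{Thm_control}
Let $\sigma$ be minimal, and let $\cK$ be an internally chain transitive set of
$\Phi$ such that each minimal subset of $\cK$ contains a regular point. Then
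$\pi\cK$ has an open neighborhood $O$ in $\Omega\times M$ with the following
properties.

(i) For all $(\omega,x),(\bar\omega,y)\in O$, there are $t_k\to\infty$ and
$u_k\in\cU$ with $\varphi(t_k,(\omega,x),u_k)=y$ and
$\omega\cdot t_k\to\bar\omega$.

(ii) The set $O$ is contained in a control set.
\end{theorem}

\begin{proof}
Step 1. The sets $Z_T:=\{(u,a)\mid(a,\varphi(T,a,u))\in\inn\Gamma_T\}$ are
open. For $s\geq0$ they satisfy
\[
Z_T\subset Z_{T+s}\quad\text{and}\quad\Phi_{-s}Z_T\subset Z_{T+s}.
\]
For the first inclusion, note that for fixed $u$ the map
$(\omega,x,y)\mapsto(\omega,x,\varphi(s,(\omega\cdot T,y),\theta_Tu))$ is a
homeomorphism of $X\times M$ which sends $\Gamma_T$ into $\Gamma_{T+s}$. For
the second, note that the preimage of $\Gamma_T$ under
$(a,y)\mapsto(\psi(s,a,u),y)$ lies in $\Gamma_{T+s}$.

Every forward orbit in $\cK$ has a minimal set in its closure, and hence it
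meets some $Z_T$. So all points of $\cK$ are regular, and by compactness
$\cK\subset Z_T$ for a single $T$. The compact set
$\{(a,\varphi(T,a,u))\mid(u,a)\in\cK\}$ lies in $\inn\Gamma_T$. Therefore there
are $r>0$ and an open set $N\supset\cK$ with
\begin{equation}
\{a\}\times\bB_r(\varphi(T,a,u))\subset\Gamma_T\quad\text{for all }(u,a)\in N.
\label{local}
\end{equation}
Consider a strict fiber $(r,T)$-chain in $N$ from $z$ to $w$. By
(\ref{local}), the control can be changed during the last $T$ time units of
each segment so that the trajectory in $X$ ends exactly at the projection of
the next point of the chain. Thus $\pi z$ can be steered to $\pi w$, in a time
equal to the duration of the chain.

Step 2. Let $N'$ be given by Lemma \ref{Lem_enter} for $N$, $r$, and $T$, and
put $O:=\pi N'$. Let $z,z'\in N'$ with $\pi z=(\omega,x)$ and
$\pi z'=(\bar\omega,y)$. There are strict fiber $(r,T)$-chains $\zeta$ and
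$\zeta'$ in $N$, from $z$ to some $w\in\cK$ and from some $w'\in\cK$ to $z'$,
respectively. Let $\ell$ be the duration of $\zeta'$.

By Theorem \ref{Thm_removal}, there are fiber $(1/k,k)$-chains in $N$ from $w$
to $w'$. Omitting their last jumps, we obtain strict fiber chains from $w$ to
points $w^k\to w'$. For large $k$, move $\zeta'$ to $w^k$ as in Lemma
\ref{Lem_basic}(i). As its final point take the point over $p(w^k)\cdot\ell$
with the same $Y$-component as $z'$. The three pieces together form a strict
fiber $(r,T)$-chain in $N$ of duration at least $k$. Since
$p(w^k)\cdot\ell\to\bar\omega$, Step 1 yields (i).

Step 3. Let $D^0\supset O$ be the union of all controlled trajectory arcs which
begin and end in $O$. Every point of $D^0$ can be steered to $O$ within $D^0$.
By (i), it can then be steered back to $O$ again and again, in times at least
$1$. Hence it admits a forward trajectory in $D^0$. By (i), the closure of its
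reachable set contains $O$, and by continuity it contains $D^0$. So $D^0$ lies
in a control set.
\end{proof}

\begin{remark}
Let $0\in U$ and let $\alpha:\Omega\to M$ be a continuous equilibrium of the
uncontrolled system. The hypothesis of \cite[Theorem 30]{CF} states that, for
some $\varepsilon,T>0$ and all $\omega$, each state in
$\bB_\varepsilon(\alpha(\omega))$ can be steered in time $T$ to
$\alpha(\omega\cdot T)$, and $\alpha(\omega)$ can be steered in time $T$ to
each state in $\bB_\varepsilon(\alpha(\omega\cdot T))$. Then $\Gamma_{2T}$
contains the open set
\[
\{(\omega,x,y)\mid d(x,\alpha(\omega))<\varepsilon,\
d(y,\alpha(\omega\cdot2T))<\varepsilon\}.
\]
Hence Theorem \ref{Thm_control} applies to
$\cK=\{0\}\times\mathrm{graph}(\alpha)$. It gives that result and, on a
possibly smaller neighborhood of the graph, the conclusion of
\cite[Theorem 31(i)]{CF} without the stronger hypothesis made there. It applies
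equally to any compact minimal set of the uncontrolled system, graph or not, as
soon as one of its points is regular for $u=0$.
\end{remark}

Finally, we compare control sets and chain control sets for varying control
range. The argument is modeled on the autonomous one in \cite[Chapter 4]{CK}.
Let $0\in U$, and let an index $\rho\in[0,1]$ refer to the control range
$\rho U$. Fix a chain control set $E^0$ for $\rho=0$, and let $E^\rho$ be the
chain control set for $\rho U$ which contains it.

\begin{corollary}
Let $\sigma$ be minimal and let the system with control range $U$ be
dissipative. Assume that, for $0\leq\rho'<\rho\leq1$, every point of
$\cL^{\rho'}(E^{\rho'})$ is regular for the control range $\rho U$. Then for
each $\rho\in(0,1]$ there is a control set $D^\rho$ with
\[
E^{\rho'}\subset\inn D^\rho\subset D^\rho\subset E^\rho\quad
\text{for all }\rho'<\rho,
\]
and $E^\rho=\cl(\inn D^\rho)$ for all but countably many $\rho$.
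\end{corollary}

\begin{proof}
By Theorem \ref{Thm_main}, the sets $E^\rho$ are compact and
$\cL^{\rho'}(E^{\rho'})$ is internally chain transitive, also as a subset of
the control flow for $\rho U$. By Theorem \ref{Thm_control}, $E^{\rho'}$ lies
in the interior of a control set for $\rho U$. This control set $D^\rho$
contains $E^0$, and so it does not depend on $\rho'$. It is chain controllable,
since one can remain in it for any given time and then approach any of its
points. Hence $D^\rho\subset E^\rho$.

Let $V_i$ run through those members of a countable base of $X$ which meet
$E^1$, and put $\rho_i:=\inf\{\rho\mid E^\rho\cap V_i\neq\emptyset\}$. If
$\rho$ differs from all $\rho_i$, then each $V_i$ which meets $E^\rho$ also
meets some $E^{\rho'}$ with $\rho'<\rho$, and hence it meets $\inn D^\rho$.
\end{proof}

\end{document}
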